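# A Patch Test for Multigrid with Mass-Lumped Whitney Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonal mass matrices for Whitney forms are in general inconsistent, but they can still be used on every level of a multigrid method. We ask which of them yield a convergent V-cycle. We consider mass-lumped Hodge-Dirac, mixed Hodge-Laplace and magnetostatics systems on a contractible Lipschitz polytope in $\mathbb R^n$, $n\ge2$. The meshes come from uniform red refinement or bisection, the weights are periodic and self-similar inside each coarse element, and the transforming smoothers are symmetric. With sufficiently many smoothing steps, the spectral radius of the W-cycle is bounded away from one, independently of the number of levels. The same holds for the V-cycle if the weights pass a finite patch test. If they fail it, the spectral radius of the V-cycle with Richardson or Jacobi relaxation grows at least linearly in the number of levels, for any fixed number of smoothing steps and all but finitely many damping parameters. No elliptic regularity is assumed. The scaled identity always passes the test. Row-sum and barycentric lumping pass it under red refinement for $n\le3$, but fail on the unit cube for every $n\ge4$. Under bisection they already fail on a three-dimensional box.

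## 1 Introduction

In [10], Dabetić preconditions indefinite FEEC systems by multigrid cycles for their mass-lumped counterparts. Three lumpings are tested there: a scaled identity, row sums and barycentric duals. All three are norm equivalent to the consistent mass matrix, and they behave alike in the reported experiments. A convergence theory for the cycles is left open.

Norm equivalence explains why the lumped operator is spectrally equivalent to the consistent one. It does not explain why an inconsistent coarse problem should correct an inconsistent fine problem. In this article we ask: *which inconsistent lumpings does the V-cycle tolerate?*

The answer is easiest to describe for 1-forms, where a lumping assigns a weight $w_{xy}$ to each edge $[x,y]$. The condition is that
$$\sum_{y} w_{xy}\,(y-x)=0$$
at the fine vertices $x$ inside each coarse element, so that linear functions are discretely harmonic there. For $k$-forms, the weighted centroid of the vertices around a $(k-1)$-simplex must lie in the affine hull of that simplex. We call this the *patch test*, after Irons' test for nonconforming elements. It is affine invariant, and so it does not require consistency with the Euclidean metric.

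We work with uniformly refined meshes, locally periodic weights (Assumption 2.1) and symmetric transforming smoothers (Assumption 3.1). As in [10], convergence is measured by the spectral radius of the error operator. We prove the following.

- The W-cycle converges uniformly with enough smoothing steps, whether or not the test is passed (Theorem 4.4).
- If the test is passed, so does the V-cycle (Theorem 4.6).
- If the test fails, the spectral radius of the V-cycle with Richardson or Jacobi relaxation is unbounded for *every* fixed number of smoothing steps. This holds for all damping parameters outside a countable set (Theorem 5.2).

The test separates the three lumpings, and the crudest one turns out to be the safest (Section 6):

| Refinement | Scaled identity | Row sums, barycentric duals |
|---|---|---|
| red, $n\le3$; bisection, $n=2$ | passes | pass |
| bisection, $n=3$ | passes | fail for 2-forms on $(0,2)\times(0,1)^2$ |
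| red, $n\ge4$ | passes | fail for $(n-1)$-forms on $(0,1)^n$ |

For non-inherited bilinear forms, Bramble, Pasciak and Xu [3] analyze the W-cycle and the variable V-cycle under a regularity and approximation hypothesis. Chen et al. [5] apply that theory to the mixed vector Laplacian on convex domains. Uniform bounds for the standard V-cycle are known for numerical quadrature [12] and covolume schemes [6], and, with enough smoothing steps, for nonconforming elements [4]. These results concern consistent discretizations.

On the negative side, the closest work is by Wong [18]. It gives a divergent algebraic hierarchy for each smoothing count, and a divergent V(1,1)-cycle for a finite volume scheme. As noted there, those examples contract again once enough smoothing is used. Here one fixed hierarchy defeats every smoothing count, and the obstruction is characterized.

With Richardson relaxation, our Hodge-Dirac and magnetostatics smoothers are exactly those given by the transformations of [10]. In the other cases they are symmetric variants. The unsymmetrized Gauss-Seidel sweeps used in the experiments of [10] are not covered.

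Section 2 introduces the discrete problems and the patch test. In Section 3, the cycles are reduced to one self-adjoint iteration on exact forms. Sections 4 and 5 prove convergence and divergence, and Section 6 evaluates the test for the three lumpings.

## 2 Discrete Setting

### 2.1 Meshes and Whitney Forms

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded, contractible Lipschitz polytope with a simplicial mesh $\mathcal T_0$. We fix one of two triangulations $\mathcal F$ of $\mathbb R^n$. Each is cut out by hyperplanes and is invariant under a lattice $\Gamma$:
$$\begin{aligned}
&\text{red:}&& x_i\in\mathbb Z,\quad x_i-x_j\in\mathbb Z\quad(i\ne j), &&\Gamma=\mathbb Z^n,\\
&\text{bisection:}&& x_i\in\mathbb Z,\quad x_i\pm x_j\in2\mathbb Z\quad(i\ne j), &&\Gamma=2\mathbb Z^n.
\end{aligned}$$
Both contain $\hat K=\{1\ge x_1\ge\dots\ge x_n\ge0\}$, and $\frac12\mathcal F$ refines $\mathcal F$.

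Put $h_\ell=2^{-\ell}$ and choose an affine bijection $\Phi_K:\hat K\to K$ for each $K\in\mathcal T_0$. On $K$, the mesh $\mathcal T_\ell$ is the image of $h_\ell\mathcal F$ under $\Phi_K$. We assume that these meshes are conforming. One level corresponds to one step of Freudenthal's refinement [2] or to $n$ rounds of Maubach's bisection [15].

Let $V_\ell^k$ be the space of lowest order Whitney $k$-forms on $\mathcal T_\ell$ with vanishing trace, or with zero mean if $k=n$. These spaces form an exact complex. We write
$$B_\ell^k:=dV_\ell^{k-1}=\ker d|_{V_\ell^k},\qquad B_\ell^0=0 .$$
The elements of $B^k_\ell$ are piecewise constant.

The $L^2$ norm is denoted by $\|\cdot\|$. Constants hidden in $\lesssim$, $\sim$ and $O(\cdot)$ depend neither on the levels nor, in Section 4, on the number of smoothing steps.

### 2.2 Mass-Lumping

With $u_\sigma:=\int_\sigma u$, the mass-lumped inner product on $V_\ell^k$ is
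$$[u,v]_\ell:=\sum_{\dim\sigma=k}w_\sigma^\ell\,u_\sigma v_\sigma .$$
Its norm is $\|\cdot\|_\ell$, and $\delta_\ell$ is the corresponding adjoint of $d$.

**Assumption 2.1 (Locally Periodic Weights).** For $k$-simplices, $w_\sigma^\ell\sim h_\ell^{n-2k}$. Moreover, there are a constant $c_0$ and, for each $K\in\mathcal T_0$, positive $\Gamma$-periodic weights $w^K$ on $\mathcal F$ such that
$$w^\ell_{\Phi_K(h_\ell\sigma)}=h_\ell^{n-2k}\,w^K_\sigma$$
whenever $h_\ell\sigma\subset\hat K$ has distance at least $c_0h_\ell$ from $\partial\hat K$.

The first condition gives $\|\cdot\|_\ell\sim\|\cdot\|$ on $V_\ell^k$. The three lumpings of [10] satisfy the assumption:

1. the *scaled identity*, $w^\ell_\sigma=h_\ell^{n-2k}$;
2. *row sums*, where $w^\ell_\sigma$ is the $\ell^1$-norm of a row of the consistent mass matrix;
3. *barycentric duals*, where $w^\ell_\sigma$ is the volume of the barycentric dual cell divided by that of $\sigma$.

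In each case, $w^K$ is obtained by applying the same recipe to the infinite mesh $\Phi_K\mathcal F$.

**Definition 2.2 (Patch Test).** A lumping *passes the patch test in degree* $k\in\{1,\dots,n\}$ if, for each $K\in\mathcal T_0$ and each $(k-1)$-simplex $\tau$ of $\mathcal F$,
$$\frac{\sum_y w^K_{[y,\tau]}\,y}{\sum_y w^K_{[y,\tau]}}\in\operatorname{aff}\tau .$$
The sums run over the *link vertices* of $\tau$, that is, the vertices $y$ for which $[y,\tau]$ is a $k$-simplex of $\mathcal F$.

By periodicity, this is a finite set of linear equations for the weights.

**Lemma 2.3.** *Let $\delta$ be the codifferential on $\mathcal F$ defined by $w^K$. The condition of Definition 2.2 holds for $K$ if and only if $\delta\beta=0$ for all constant $k$-forms $\beta$.*

*Proof.* For $\tau=[x_0,\dots,x_{k-1}]$ we have
$$w^K_\tau(\delta\beta)_\tau=\sum_y w^K_{[y,\tau]}\beta_{[y,\tau]}=\frac1{k!}\,\beta\Big(\sum_yw^K_{[y,\tau]}(x_0-y),\,x_1-x_0,\dots,x_{k-1}-x_0\Big).$$
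This vanishes for all $\beta$ exactly when the first argument lies in the span of the others. $\square$

### 2.3 Mass-Lumped Operators

We consider the following self-adjoint operators $\mathsf A_\ell$, which are invertible by [10, Section 3]. To each we attach a set $\mathcal K$ of *relevant degrees*.

The Hodge-Dirac operator is $\mathsf A_\ell=d+\delta_\ell$ on $\bigoplus_kV_\ell^k$, with $\mathcal K=\{1,\dots,n\}$. The other two operators have the form
$$\mathsf A_\ell=\begin{pmatrix}-\eta I&\delta_\ell\\ d&\delta_\ell d\end{pmatrix}\ \text{ on }V_\ell^{\kappa-1}\times V_\ell^\kappa,\qquad\mathcal K=\{\kappa-1,\kappa,\kappa+1\}\setminus\{0\}.\tag{2.1}$$
Here $\eta=1$ and $1\le\kappa<n$ for the Hodge-Laplacian, while $\eta=0$ and $\kappa=1$ for magnetostatics.

## 3 Multigrid

### 3.1 Transforming Smoothers

**Assumption 3.1 (Relaxation).** On each $V_\ell^k$ with $k<n$, we are given a $[\cdot,\cdot]_\ell$-self-adjoint operator $R_\ell$ such that
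$$[R_\ell v,v]_\ell\sim h_\ell^2\|v\|_\ell^2,\qquad T_\ell:=dR_\ell\delta_\ell\le I .$$

Examples are sufficiently damped Richardson or Jacobi relaxation, and symmetric Gauss-Seidel relaxation, for $d\delta_\ell+\delta_\ell d$.

A smoothing step is $x\mapsto x+\mathsf N_\ell(f-\mathsf A_\ell x)$, where
$$\mathsf N_\ell=dR_\ell+R_\ell\delta_\ell\qquad\text{or}\qquad\mathsf N_\ell=\begin{pmatrix}-T_\ell&R_\ell\delta_\ell\\ dR_\ell&R_\ell\end{pmatrix}$$
for the Hodge-Dirac operator or for (2.1), respectively. Note that $T_\ell=0$ on 0-forms.

### 3.2 Error Operator

The prolongation $\mathsf P_\ell$ is the inclusion of level $\ell-1$ into level $\ell$. The restriction is its mass-lumped adjoint $\mathsf P_\ell^*$. We use $\nu\ge1$ pre- and post-smoothing steps and an exact solve on level 0.

With $\mathsf G_\ell:=\mathsf A_{\ell-1}^{-1}\mathsf P_\ell^*\mathsf A_\ell$, the error operators are $\mathsf E_0=0$ and
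$$\mathsf E_\ell=(I-\mathsf N_\ell\mathsf A_\ell)^\nu\big[I-\mathsf P_\ell(I-\mathsf E_{\ell-1}^\gamma)\mathsf G_\ell\big](I-\mathsf N_\ell\mathsf A_\ell)^\nu .$$
The V-cycle has $\gamma=1$ and the W-cycle has $\gamma=2$.

Let $J:B^k_{\ell-1}\to B^k_\ell$ be the inclusion and $J^*$ its mass-lumped adjoint. Put $S_\ell:=(I-T_\ell)^\nu$ on $B_\ell^k$. We define self-adjoint operators on $B_\ell^k$ by $F_0^k=0$ and
$$F_\ell^k=S_\ell\big[I-J\big(I-(F_{\ell-1}^k)^\gamma\big)J^*\big]S_\ell .\tag{3.1}$$

**Proposition 3.2 (Reduction to Exact Forms).** *The spectrum of $\mathsf E_\ell$ is the union of the spectra of the $F_\ell^k$ with $k\in\mathcal K$. In particular, $\rho(\mathsf E_\ell)=\max_{k\in\mathcal K}\|F_\ell^k\|_\ell$.*

*Proof.* For the Hodge-Dirac operator, filter the space by imposing successively $dx=0$ and $x=0$. For (2.1), write $x=(\phi,u)$ and impose successively $d\phi=0$, $\phi=0$, $du=0$ and $u=0$. At each stage, the quantity set to zero identifies the quotient with a space $B_\ell^k$, or with a sum of such spaces. The degrees $k\geq1$ that occur are those in $\mathcal K$.

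It suffices to show that $\mathsf P_\ell$, $\mathsf N_\ell\mathsf A_\ell$ and $\mathsf G_\ell$ preserve the filtrations and induce $J$, $T_\ell$ and $J^*$ on the quotients. Then, by induction, $\mathsf E_\ell$ is block triangular with diagonal blocks $F_\ell^k$.

For $\mathsf P_\ell$ this is clear. For $\mathsf N_\ell\mathsf A_\ell$ it can be read off from
$$\mathsf N_\ell\mathsf A_\ell=T_\ell+R_\ell\delta_\ell d+dR_\ell d,\qquad
\mathsf N_\ell\mathsf A_\ell=\begin{pmatrix}\eta T_\ell+R_\ell\delta_\ell d&0\\ R_\ell d-\eta\,dR_\ell&T_\ell+R_\ell\delta_\ell d\end{pmatrix}.$$
When $\eta=0$ we have $\kappa=1$, so that $d\phi=0$ already implies $\phi=0$.

Finally, $x'=\mathsf G_\ell x$ satisfies $[\mathsf A_{\ell-1}x',y]_{\ell-1}=[\mathsf A_\ell x,y]_\ell$ for all coarse $y$. In the Hodge-Dirac case, exact $y$ give $dx'=J^*dx$. If $dx=0$, general $y$ then give $x'=J^*x$. For (2.1) there are four steps:

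- Testing with $(0,v)$, $v$ exact, gives $d\phi'=J^*d\phi$.
- If $d\phi=0$, testing with $(\psi,0)$, $\psi$ exact, gives $\phi'=J^*\phi$. Both sides vanish if $\kappa=1$.
- If $\phi=0$, testing with all $(0,v)$ gives $du'=J^*du$.
- If also $du=0$, testing with all $(\psi,0)$ gives $u'=J^*u$. $\square$

From now on we fix $k\in\mathcal K$ and write $B_\ell=B_\ell^k$, $V_\ell=V_\ell^{k-1}$ and $F_\ell=F_\ell^k$.

## 4 Convergence

For $v\in V_j$, put $|v|_j:=h_j^{-1}\|v\|$. The inverse inequality reads $\|dv\|\lesssim|v|_j$.

### 4.1 Multilevel Estimates

The first lemma is of a standard type, cf. [14].

**Lemma 4.1 (Stable Decomposition).** *Every $b\in B_\ell$ can be written as $b=\sum_{j=0}^\ell dv_j$ with $v_j\in V_j$ and*
$$\sum_j|v_j|_j^2\lesssim\|b\|^2,\qquad\max_i\Big\|\sum_{j\le i}dv_j\Big\|\lesssim\|b\| .$$

*Proof.* By [9, Theorem 1.1], $b=dy$ for a form $y$ with coefficients in $H_0^1(\Omega)$ and $\|y\|_{H^1}\lesssim\|b\|$. Let $Q_j$ be the coefficientwise $L^2$-projection onto continuous piecewise linear functions on $\mathcal T_j$ with zero trace, and let $Q_{-1}=0$. On $H_0^1$ we have the norm equivalence [16]
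$$\sum_{j\ge0}h_j^{-2}\|(Q_j-Q_{j-1})y\|^2\sim\|y\|_{H^1}^2 .$$

Put $y_j=(Q_j-Q_{j-1})y$ for $j<\ell$ and $y_\ell=y-Q_{\ell-1}y$. Each $dy_j$ is piecewise constant on $\mathcal T_j$ and belongs to $\mathring H\Lambda^k$, so it is a Whitney form.

By [7], there are uniformly $L^2$-bounded projections $\pi_j$ onto the Whitney forms with vanishing trace that commute with $d$ on $\mathring H\Lambda$. Then $v_j=\pi_jy_j$ satisfies $dv_j=dy_j$, and both bounds follow from the norm equivalence. $\square$

The next lemma identifies an inner product that all levels approximate. It uses the cell problem of periodic homogenization [1]; see [11] for homogenized coarse operators in multigrid.

**Lemma 4.2 (Effective Inner Product).** *There is an inner product $a$ on $\bigcup_\ell B_\ell$ with $a(b,b)\sim\|b\|^2$ and the following property. For $i\le\ell$ and $b\in B_i$ there is $\chi\in V_\ell$ with $|\chi|_\ell\lesssim\|b\|$ such that, for $i\le j\le\ell$,*
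$$\big|[b+d\chi,c]_\ell-a(b,c)\big|\lesssim2^{j-\ell}\|b\|\,\|c\|\qquad\forall c\in B_j,\tag{4.1}$$
$$\big|[b+d\chi,dv]_\ell\big|\lesssim2^{(i-j)/2}\|b\|\,|v|_j\qquad\forall v\in V_j.\tag{4.2}$$
*If the patch test is passed in degree $k$, one can take $\chi=0$.*

*Proof.* Equip the periodic Whitney forms on $\Phi_K\mathcal F$ with the lumped product per unit volume $\langle\cdot,\cdot\rangle_K$ given by $w^K$. For a constant form $\beta$, let $\chi_K(\beta)$ be the periodic $(k-1)$-form of least norm among those minimizing the norm of $\beta+d\chi_K(\beta)$. It is linear in $\beta$ and satisfies $\delta(\beta+d\chi_K(\beta))=0$. By Lemma 2.3, it vanishes if the test is passed.

The form
$$a_K(\beta,\beta'):=\langle\beta+d\chi_K(\beta),\beta'\rangle_K=\langle\beta+d\chi_K(\beta),\beta'+d\chi_K(\beta')\rangle_K$$
is positive definite, because $\beta+d\chi_K(\beta)$ has mean $\beta$. We set $a(b,c)=\sum_K\int_Ka_K(b,c)$.

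Let $t\subset K$ be an element of $\mathcal T_i$, and place the origin at $\Phi_K(0)$. On the simplices of $\mathcal T_\ell$ contained in $t$ but not in $\partial t$, give $\chi$ the degrees of freedom of $h_\ell\,\chi_K(b|_t)(\cdot/h_\ell)$. On $\partial t$, set them to zero. Then $|\chi|\lesssim h_\ell|b|$ and $|b+d\chi|\lesssim|b|$ pointwise.

For (4.1), tile each element of $\mathcal T_j$ by period cells of level $\ell$, leaving out a boundary layer of width $O(h_\ell)$. Since $b$ and $c$ are constant on the element, each cell contributes the same amount to both products. The layer has relative volume $O(2^{j-\ell})$, so the Cauchy-Schwarz inequality gives (4.1).

For (4.2), note that $\delta_\ell(b+d\chi)$ vanishes except within distance $O(h_\ell)$ of the facets of $\mathcal T_i$. With $\Sigma$ a slightly wider layer of this kind,
$$\big|[b+d\chi,dv]_\ell\big|\lesssim h_\ell^{-1}\|b\|_{L^2(\Sigma)}\|v\|_{L^2(\Sigma)}\lesssim h_\ell^{-1}\,2^{(i-\ell)/2}\|b\|\;2^{(j-\ell)/2}\|v\| .$$
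The last step uses that $b$ and $v$ are piecewise affine on $\mathcal T_i$ and $\mathcal T_j$, respectively. This is (4.2). $\square$

For $z\in B_\ell$, $\ell\ge1$, and $0\le j\le\ell$, define
$$D_\ell(z):=\|z\|_\ell^2-\|J^*z\|_{\ell-1}^2,\qquad\zeta_j(z):=\sup\big\{[z,dv]_\ell:\ v\in V_j,\ |v|_j\le1\big\}.$$
The quadratic form of the two-grid operator $S_\ell(I-JJ^*)S_\ell$ is $r\mapsto D_\ell(S_\ell r)$.

**Lemma 4.3 (Smoothing).** *Let $r\in B_\ell$, $z=S_\ell r$ and $\alpha=(\|r\|_\ell^2-\|z\|_\ell^2)^{1/2}$. Then*
$$\|r-z\|_\ell\le\alpha,\qquad\zeta_j(z)\lesssim2^{\ell-j}\nu^{-1/2}\alpha .$$

*Proof.* For $t\in[0,1]$ and $s=(1-t)^\nu$, we have $(1-s)^2\le1-s^2$ and $2\nu ts^2\le1-s^2$. Applied to the spectrum of $T_\ell$, the first inequality gives the first claim. The second gives
$$h_\ell^2\|\delta_\ell z\|_\ell^2\lesssim[T_\ell z,z]_\ell\le\alpha^2/(2\nu),$$
and it remains to use $[z,dv]_\ell=[\delta_\ell z,v]_\ell$. $\square$

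### 4.2 W-Cycle

**Theorem 4.4.** *Under Assumptions 2.1 and 3.1, the W-cycle satisfies $\sup_\ell\rho(\mathsf E_\ell)\to0$ as $\nu\to\infty$.*

*Proof.* Let $\|r\|_\ell=1$, $z=S_\ell r$ and $f=[z,\cdot]_\ell$. We claim that, with a constant independent of the integer $q\ge1$,
$$|D_\ell(z)|\lesssim\theta:=q^{-1/2}+2^{q^2+q}\nu^{-1/2}.\tag{4.3}$$
If $\ell<q^2+q$, Lemmas 4.1 and 4.3 give $|D_\ell(z)|\lesssim\|z\|_\ell^2=f(z)\lesssim\sum_j\zeta_j(z)\lesssim\theta$.

Otherwise, let $b_i\in B_i$ solve $a(b_i,\cdot)=f$ on $B_i$. The $b_i$ are uniformly bounded and have $a$-orthogonal increments. Divide $[\ell-q-q^2,\ell-q]$ into $q$ intervals of length $q$. One of them, say $[i,j]$, satisfies $\|b_j-b_i\|\lesssim q^{-1/2}$.

Let $m\in\{\ell-1,\ell\}$ and let $z_m$ represent $f$ on $(B_m,[\cdot,\cdot]_m)$. Thus $z_\ell=z$ and $z_{\ell-1}=J^*z$. Take $\chi\in V_m$ from Lemma 4.2, applied to $b_i$ on level $m$, and put $e=z_m-b_i-d\chi$. For $c\in B_j$, (4.1) gives
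$$|[e,c]_m|\lesssim|a(b_j-b_i,c)|+2^{-q}\|c\|\lesssim\theta\|c\| .$$
For $v\in V_p$ with $j<p\le m$, Lemma 4.3 and (4.2) give
$$|[e,dv]_m|\lesssim\big(2^{\ell-p}\nu^{-1/2}+2^{(i-p)/2}\big)|v|_p .$$
These factors sum over $p>j$ to $O(\theta)$. Decomposing $e$ by Lemma 4.1, we obtain $\|e\|_m\lesssim\theta$. Since also $|f(d\chi)|\le\zeta_m(z)|\chi|_m\lesssim\nu^{-1/2}$,
$$\|z_m\|_m^2=f(z_m)=f(b_i)+O(\theta).$$
The term $f(b_i)$ is the same for both values of $m$, which proves (4.3).

Letting first $\nu$ and then $q$ tend to infinity, we see that the two-grid operators have norm at most $\varepsilon(\nu)$, with $\varepsilon(\nu)\to0$. By (3.1),
$$\|F_\ell\|_\ell\le\varepsilon(\nu)+C\|F_{\ell-1}\|_{\ell-1}^2 .$$
Once $4C\varepsilon(\nu)\le1$, induction gives $\|F_\ell\|_\ell\le2\varepsilon(\nu)$. Proposition 3.2 concludes the proof. $\square$

### 4.3 V-Cycle

In the V-cycle, the defects $D_\ell$ of all levels add up, so we need a summable bound. In place of elliptic regularity we use the conjugation argument of Combes and Thomas [8], applied in the level index.

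**Lemma 4.5.** *If the patch test is passed in degree $k$, there is $s\in(0,\frac18]$ such that, for all $\ell\ge1$ and $z\in B_\ell$,*
$$|D_\ell(z)|\lesssim Z^2:=\sum_{j=0}^\ell4^{-s(\ell-j)}\zeta_j(z)^2 .$$

*Proof.* Let $m\in\{\ell-1,\ell\}$, and again write $z_\ell=z$ and $z_{\ell-1}=J^*z$. Give $\bigoplus_{j\le m}V_j$ the squared norm $\sum_j|v_j|_j^2$. Define $\Psi(v_j)_j=\sum_jdv_j$, with values in $(B_m,[\cdot,\cdot]_m)$, and put $H=\Psi^*\Psi$.

By (4.2) with $\chi=0$, the blocks of $H$ satisfy $\|H_{ij}\|\lesssim2^{-|i-j|/2}$. By Lemma 4.1, $\Psi$ has a uniformly bounded right inverse. Hence the spectrum of $H$ lies in $\{0\}\cup[c,C]$ for fixed $c,C>0$.

Let $\Lambda=\operatorname{diag}(2^{-s(\ell-j)})$. The Schur test gives
$$\|\Lambda H\Lambda^{-1}-H\|\lesssim\sum_{p\ge1}(2^{sp}-1)2^{-p/2}\lesssim s .$$
The pseudoinverse of $H$ is $H^+=\frac1{2\pi\mathrm i}\oint\lambda^{-1}(\lambda-H)^{-1}\,d\lambda$, for a fixed contour that encloses $[c,C]$ but not $0$. For a sufficiently small fixed $s$, a Neumann series on this contour shows $\|\Lambda H^+\Lambda^{-1}\|\lesssim1$.

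We have $z_m=\Psi H^+\Psi^*z_m$, and the $j$-th component of $\Psi^*z_m$ has norm $\zeta_j(z)$. We therefore obtain decompositions
$$z=\sum_{j\le\ell}dv_j,\qquad J^*z=\sum_{j<\ell}dv_j',\qquad|v_j|_j,\ |v_j'|_j\lesssim2^{s(\ell-j)}Z .$$
Since $z-dv_\ell\in B_{\ell-1}$, the definition of $J^*$ yields
$$D_\ell(z)=[z,dv_\ell]_\ell-\sum_{i<\ell}[dv_i',dv_\ell]_\ell+\sum_{i,j<\ell}\big([dv_i',dv_j]_{\ell-1}-[dv_i',dv_j]_\ell\big).$$
The first term is $O(\zeta_\ell(z)Z)=O(Z^2)$. The second is $O(Z^2)$ by (4.2).

In the third, consider $i\le j$; the other case is symmetric. By (4.1) and (4.2) on both levels, the summand is at most a constant times $|v_i'|_i|v_j|_j$ times
$$\min\{2^{j-\ell},2^{(i-j)/2}\}\le(2^{j-\ell})^{1/3}(2^{(i-j)/2})^{2/3}\le2^{-(\ell-i)/6}\,2^{-(\ell-j)/6}.$$
As $s<\frac16$, the double sum is $O(Z^2)$ as well. $\square$

**Theorem 4.6.** *Let Assumptions 2.1 and 3.1 hold, and let the patch test be passed in all degrees $k\in\mathcal K$. Then there are $s>0$ and $\nu_0$ such that the V-cycle satisfies*
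$$\sup_L\rho(\mathsf E_L)\lesssim\nu^{-s/2}\qquad\text{for }\nu\ge\nu_0 .$$

*Proof.* Let $r_L\in B_L$ with $\|r_L\|_L=1$. Define $z_\ell=S_\ell r_\ell$ and $r_{\ell-1}=J^*z_\ell$ for $\ell=L,\dots,1$. Put $z_0=0$ and $\alpha_\ell=(\|r_\ell\|_\ell^2-\|z_\ell\|_\ell^2)^{1/2}$. By (3.1) and telescoping,
$$x:=[F_Lr_L,r_L]_L=\sum_{\ell=1}^LD_\ell(z_\ell),\qquad\sum_{\ell=0}^L\alpha_\ell^2=1-x .$$
For $v\in V_j$ and $j\le\ell$,
$$[z_\ell,dv]_\ell=[z_j,dv]_j+\sum_{i=j}^{\ell-1}[r_i-z_i,dv]_i .$$
Lemma 4.3 thus gives $\zeta_j(z_\ell)\lesssim\sum_{i=j}^\ell\alpha_i$. It also gives $\zeta_j(z_\ell)\lesssim2^{\ell-j}\nu^{-1/2}\alpha_\ell$ directly. For each $p\ge0$, it follows that
$$\sum_{\ell=\max(p,1)}^L\zeta_{\ell-p}(z_\ell)^2\lesssim\min\{(p+1)^2,4^p/\nu\}\,(1-x)\le(p+1)^2(4^p/\nu)^{s/2}(1-x).$$

Multiply by $4^{-sp}$, sum over $p$ and apply Lemma 4.5. The result is $|x|\le C\nu^{-s/2}(1-x)$. Hence $|x|\le2C\nu^{-s/2}$ as soon as $C\nu^{-s/2}\le\frac12$. Since $F_L$ is self-adjoint, Proposition 3.2 gives the claim. $\square$

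## 5 Divergence

If the test fails, smoothing adds a grid-scale oscillation to some constant form. We show that such oscillations accumulate over the levels. The link between iterated prolongations and subdivision is borrowed from Oswald [17]; here the smoother is part of the subdivision step.

We call a relaxation *periodic diagonal* if $(R_\ell v)_\tau=\omega h_\ell^2\,r_\tau^\ell v_\tau$, with a damping parameter $\omega\in(0,1]$, and if two conditions hold. First, Assumption 3.1 holds for $\omega=1$. Second, away from $\partial K$, the $r_\tau^\ell$ are given by level-independent $\Gamma$-periodic numbers $r^K_\tau>0$, in the sense of Assumption 2.1. Richardson and Jacobi relaxation are of this kind.

### 5.1 Periodic Problem

Fix $\nu\ge1$ and an element $K$ on which the test fails in degree $k$. On the Whitney $k$-forms of $\mathcal F$, with weights $w^K$, put $T=d\,r^K\delta$ and $S_\omega=(I-\omega T)^\nu$. Expressions such as $u(\cdot/2)$ refer to the coefficients of $u$.

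For $\xi\in\mathbb C^n$, let $Y_\xi$ be the space of complex Whitney $k$-forms on $\mathcal F$ with $u(x+g)=e^{\mathrm i\xi\cdot g}u(x)$ for all $g\in\Gamma$. It depends only on $\xi$ modulo $\Gamma^*=\{\xi:\xi\cdot\Gamma\subset2\pi\mathbb Z\}$. We identify all $Y_\xi$ with one space $\mathbb C^N$, using the degrees of freedom on fixed representatives of the simplices modulo $\Gamma$.

For $u\in Y_\xi$, let $\mu_\xi u$ be the mean of $e^{-\mathrm i\xi\cdot x}u(x)$. Define
$$\mathcal L_\xi:Y_{2\xi}\to Y_\xi,\qquad(\mathcal L_\xi u)(x)=2^{-n}\sum_{g\in\Gamma/2\Gamma}e^{-\mathrm i\xi\cdot g}\,u\Big(\frac{x+g}2\Big).$$
Thus $\mathcal L_\xi u$ is the $Y_\xi$-component of $u(\cdot/2)$. The matrices of $\mu_\xi$, $\mathcal L_\xi$ and $S_\omega|_{Y_\xi}$ are entire in $\xi$, and
$$\mu_\xi\mathcal L_\xi=\mu_{2\xi},\qquad\mu_0S_\omega=\mu_0 .\tag{5.1}$$

**Proposition 5.1.** *For all but finitely many $\omega\in(0,1]$, there are a real, closed form $u_0\in Y_0$ and $c>0$ such that the $2^p\Gamma$-periodic forms $u_p:=S_\omega[u_{p-1}(\cdot/2)]$ satisfy*
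$$\operatorname{mean}|u_p|^2\ge c\,p\qquad\text{for all }p\ge1 .$$

*Proof.* *Step 1: a stationary form.* Let $Y^\circ=\ker\mu_0\subset Y_0$. By (5.1), the Fourier coefficient of $\mathcal L_0^pu$ at $\xi\in\Gamma^*$ is that of $u$ at $2^p\xi$. Parseval's identity shows that $\mathcal L_0^p\to0$ on $Y^\circ$. Therefore $I-S_\omega\mathcal L_0$ is invertible on $Y^\circ$ for $\omega=0$, and hence for all but finitely many $\omega$.

By Lemma 2.3, there is a real constant form $\beta$ with $\delta\beta\ne0$. Then $T\beta\neq0$, because the lumped product of $T\beta$ with $\beta$ over one period equals that of $r^K\delta\beta$ with $\delta\beta$. Set
$$u_0:=\beta+\big((I-S_\omega\mathcal L_0)|_{Y^\circ}\big)^{-1}(S_\omega\beta-\beta).$$
This form is rational in $\omega$ and satisfies $S_\omega\mathcal L_0u_0=u_0$. It is closed, since $S_\omega$ and $\mathcal L_0$ preserve closed forms. Near $\omega=0$,
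$$u_0=\beta+\omega u'+O(\omega^2),\qquad u'=-\nu(I-\mathcal L_0)^{-1}T\beta\in Y^\circ\setminus\{0\}.$$

*Step 2: choice of a frequency.* We claim that $\mu_{\xi_0}u'\ne0$ for some $\xi_0\in\Gamma^*\setminus2\Gamma^*$. Otherwise $u'$ is $\frac12\Gamma$-periodic. Being closed, it is also piecewise constant on $\mathcal F$.

For red refinement, each hyperplane of $\mathcal F$ has a $\frac12\Gamma$-translate that is not a hyperplane of $\mathcal F$, so $u'$ cannot jump across it. For bisection, the same holds for the hyperplanes $x_i\pm x_j\in2\mathbb Z$, so $u'$ is constant on the period cell $(0,1)^n$ of $\frac12\Gamma$. In both cases $u'$ is constant, which contradicts $u'\in Y^\circ\setminus\{0\}$.

*Step 3: a conserved quantity.* Write $M(t):=S_\omega\mathcal L_{t\xi_0}=\sum_mM_mt^m$. We seek a matrix function $\lambda(t)=\sum_m\lambda_mt^m$ with
$$\lambda(2t)=\lambda(t)M(t),\qquad\lambda(0)=\mu_0 .\tag{5.2}$$
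The equation of order zero holds by (5.1). The remaining ones are
$$\lambda_m(2^m-M_0)=\sum_{j<m}\lambda_jM_{m-j},\qquad m\ge1 .$$

Choose $m_0\geq1$ such that, for all $m>m_0$ and all complex $|\omega|\le2$, the matrix $2^m-M_0$ is invertible and
$$\|(2^m-M_0)^{-1}\|\sum_{j\ge1}2^j\|M_j\|\le1 .$$
Let $\Delta(\omega)=\prod_{m=1}^{m_0}\det(2^m-M_0)$. Then $\Delta(0)\ne0$, as $\rho(\mathcal L_0)=1$. For $m\le m_0$, the matrix $\Delta\lambda_m$ is polynomial in $\omega$. For $m>m_0$, it is holomorphic in $|\omega|<2$ and obeys
$$2^m\|\Delta\lambda_m\|\le\max_{j<m}2^j\|\Delta\lambda_j\| .$$
Hence $\Delta\lambda$ is holomorphic for $|t|<2$ and $|\omega|<2$. Where $\Delta\neq0$, (5.2) holds for $|t|<1$. For $\omega=0$, uniqueness and (5.1) give $\lambda(t)=\mu_{t\xi_0}$.

The character $g\mapsto e^{-\mathrm i\xi_0\cdot g/2}$ of $\Gamma/2\Gamma$ is nontrivial. Thus $\mathcal L_{\xi_0/2}\beta=0$, and so $\lambda(1)\beta=\lambda(\frac12)M(\frac12)\beta=0$. It follows that
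$$\Theta(\omega):=\lambda(1)u_0=\omega\,\mu_{\xi_0}u'+O(\omega^2).$$
The function $\Theta$ is meromorphic in $|\omega|<2$ and, by Step 2, not identically zero. We now fix $\omega\in(0,1]$, avoiding the finitely many poles of $u_0$ and zeros of $\Delta$ and $\Theta$.

*Step 4: accumulation.* Decompose $u_p=\sum_\xi u_p^\xi$ with $u_p^\xi\in Y_\xi$ and $\xi\in2^{-p}\Gamma^*/\Gamma^*$. The summands are orthogonal in mean square, and $u_p^\xi=S_\omega\mathcal L_\xi u_{p-1}^{2\xi}$. Step 1 gives $u_p^0=u_0$ for all $p$. Consequently, for $1\le j\le p$, the component at $2^{-j}\xi_0$ is
$$y_j:=M(2^{-j})\cdots M(2^{-1})\,u_0 .$$
By (5.2), $\lambda(2^{-j})y_j=\Theta(\omega)\ne0$. Since $\lambda$ is bounded on $[0,1]$, we have $\operatorname{mean}|y_j|^2\ge c>0$ for all $j$.

The frequency $2^{-j}\xi_0$ has order $2^j$ modulo $\Gamma^*$. These $p$ components are therefore distinct, and the claim follows. $\square$

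### 5.2 V-Cycle

**Theorem 5.2.** *Let Assumption 2.1 hold, let the relaxation be periodic diagonal, and let the patch test fail in some degree $k\in\mathcal K$. For every $\nu\ge1$ and all but finitely many $\omega\in(0,1]$, there are $c,C>0$ such that the V-cycle satisfies*
$$\rho(\mathsf E_L)\ge cL-C\qquad\text{for all }L .$$

*Proof.* By (3.1),
$$I-F_\ell=(I-S_\ell^2)+S_\ell J(I-F_{\ell-1})J^*S_\ell .$$
Since $0<T_\ell\le I$ on $B_\ell$, each $I-F_\ell$ is positive definite. For fixed $\ell_0$ and $L>\ell_0$, put $W_L:=S_LJ\cdots S_{\ell_0+1}J$. Then
$$I-F_L\ge W_L(I-F_{\ell_0})W_L^*\ge c_1W_LW_L^*,$$
with $c_1>0$ independent of $L$. So $F_L$ has an eigenvalue at most $1-c_1\|W_L\|^2$. By Proposition 3.2, it remains to show that $\|W_L\|^2$ grows at least linearly.

We work in the reference coordinates of $K$. The operator $S_\ell$ has range of dependence $O(\nu h_\ell)$. Hence $W_L$ has range $O(\nu h_{\ell_0})$, uniformly in $L$. For $\ell_0$ large, we can choose a period cell $Q$ of $h_{\ell_0}\Gamma$ whose domain of dependence lies in $\hat K$, at distance at least $c_0h_{\ell_0}$ from $\partial\hat K$.

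Take $u_0$ from Proposition 5.1. The closed form $u_0(\cdot/h_{\ell_0})$ has a Whitney potential on $\mathbb R^n$. Keep only the degrees of freedom of this potential that are interior to $\hat K$, and take the derivative. This gives $b\in B_{\ell_0}$ that agrees with $u_0(\cdot/h_{\ell_0})$ on the domain of dependence of $Q$.

On that domain the powers of $h_\ell$ in $T_\ell$ cancel, so $S_\ell$ is a rescaled copy of $S_\omega$. Thus $W_Lb=u_{L-\ell_0}(\cdot/h_L)$ on $Q$. Proposition 5.1 gives $\|W_Lb\|_L^2\ge c_2(L-\ell_0)$ with $c_2>0$. $\square$

**Corollary 5.3.** *Let Assumption 2.1 hold and let the relaxation be periodic diagonal. For all $\omega\in(0,1]$ outside a countable set, the following are equivalent for the V-cycle:*

1. *the patch test is passed in all degrees $k\in\mathcal K$;*
2. *$\sup_L\rho(\mathsf E_L)\to0$ as $\nu\to\infty$;*
3. *$\sup_L\rho(\mathsf E_L)<\infty$ for some $\nu\ge1$.*

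*Proof.* Combine Theorems 4.6 and 5.2, taking the union of the exceptional sets over $\nu$. $\square$

**Remark 5.4.** The constant $c$ in Theorem 5.2 depends on $\nu$ and $\omega$, and we have not estimated it. It may be small, so the theorem does not predict the level at which divergence begins.

## 6 The Three Mass-Lumpings

### 6.1 Symmetry

Mesh symmetries are a known source of superconvergence in discrete exterior calculus [13]. They also account for the following cases of the patch test.

**Proposition 6.1.** *For every coarse mesh, the following hold.*

1. *The scaled identity passes in all degrees, for both refinements.*
2. *Row-sum and barycentric lumping pass in degrees $1$ and $n$ for both refinements, and in degree $2$ for red refinement.*

*Proof.* Each hyperplane of $\mathcal F$ is the fixed set of an affine reflection that preserves $\mathcal F$. For bisection this is the Euclidean reflection. For red refinement, set $x_0=0$ and identify $\mathbb R^n$ with $\mathbb R^{n+1}/\mathbb R(1,\dots,1)$. The hyperplanes become $x_i-x_j\in\mathbb Z$, $0\le i<j\le n$, which is the reflection arrangement of type $\tilde A_n$.

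The reflection in a hyperplane containing $\tau$ permutes the link vertices of $\tau$, so it fixes their centroid. These hyperplanes intersect in $\operatorname{aff}\tau$. This proves the first claim. It also settles degree $n$ in the second, where all weights equal the reciprocal of the common element volume.

Both triangulations are invariant under the point reflection about any vertex. The red one is also invariant under the point reflection about any edge midpoint. A point reflection remains an isometry after conjugation with $\Phi_K$, so it preserves the row-sum and barycentric weights. The weighted centroid of the link vertices of a vertex or edge $\tau$ is therefore the center of the reflection, which lies in $\tau$. $\square$

### 6.2 Counterexamples

The Kuhn mesh of a box with edges parallel to the axes is the image, under a diagonal map, of the $n!$ coordinate permutations of $\hat K$. We use the corresponding maps $\Phi_K$.

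**Proposition 6.2.** *Row-sum and barycentric lumping both fail the patch test*

1. *in degree $n-1$, for red refinement of the Kuhn mesh of $(0,1)^n$ with $n\ge4$;*
2. *in degree $2$, for bisection of the Kuhn mesh of $(0,2)\times(0,1)^2$.*

*Proof.* Consider a simplex $t$ with vertices $v_i=\sum_{p\le i}\sqrt{l_p}\,e_p$, $0\le i\le n$. Let $c$ be its centroid and $f_i$ the facet opposite $v_i$. Up to sign, the Whitney form of $f_i$ has the vector proxy $(x-v_i)/(n|t|)$. If the neighbor across $f_i$ is the mirror image of $t$, the two weights of $f_i$ are
$$w^{\rm bary}=\frac{2|v_i-c|}{n|f_i|},\qquad w^{\rm row}=\frac2{n^2|t|}\sum_{j=0}^n|m_{ij}| ,$$
where $m_{ij}$ is the mean of $(x-v_i)\cdot(x-v_j)$ over $t$.

Put $p'=n+1-p$. On $t$, the coordinate $x_p/\sqrt{l_p}$ has mean $p'/(n+1)$ and second moment $p'(p'+1)/((n+1)(n+2))$. For $i\le j$, this gives
$$(n+1)(n+2)\,m_{ij}=\sum_{p\le i}l_p\,p(p+1)-\sum_{i<p\le j}l_p\,pp'+\sum_{p>j}l_p\,p'(p'+1).\tag{6.1}$$

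*Case 1.* Here all $l_p=1$. The link vertices of $\tau=[v_1,v_3,\dots,v_n]$ are $v_0$, $v_n+e_1$, $v_2$ and $e_1+e_3$. The function $x_1-1$ vanishes on $\tau$ and takes the values $-1,1,0,0$ at these vertices. So the test requires equal weights on $[v_0,\tau]$ and $[v_n+e_1,\tau]$.

These are the facet $f_2$ of $\hat K$ and the facet $f_1$ of the congruent simplex $[v_1,\dots,v_n,v_n+e_1]$. They have equal area and lie in the mirror plane $x_2=x_3$. The barycentric weights differ because
$$|v_1-c|^2-|v_2-c|^2=\frac{n-3}{n+1}\neq0 .$$

For $n=4$, (6.1) gives
$$30(m_{1j})_j=(16,22,4,-8,-14),\qquad30(m_{2j})_j=(-2,4,16,4,-2).$$
The $\ell^1$-norms are 64 and 28, so the row-sum weights differ.

For $n\ge5$, (6.1) gives $m_{21}>m_{20}>0>m_{2n}$. Moreover, $(n+1)(m_{1j}-m_{2j})$ equals $n-1$ for $j\le1$ and $-2$ for $j\ge2$. Hence
$$(n+1)\sum_j\big(|m_{1j}|-|m_{2j}|\big)\ge2(n-1)-2(n-2)+2>0 .$$

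*Case 2.* In reference coordinates, the link vertices of $\tau=[0,e_1+e_2]$ are $e_1$, $e_2$ and $(1,1,\pm1)$. Evaluating $x_1-x_2$ shows that the test requires equal weights on $[e_1,\tau]$ and $[e_2,\tau]$.

Under $\Phi_K=\operatorname{diag}(2,1,1)$, these triangles become the facets $f_3$ of simplices with $l=(4,1,1)$ and $l=(1,4,1)$. They have equal area and lie in the mirror plane $x_3=0$. The values of $16|v_3-c|^2$ are 17 and 26. By (6.1), the rows $20(m_{3j})_j$ are
$$(-19,1,11,26)\qquad\text{and}\qquad(-22,-17,23,38),$$
with $\ell^1$-norms 57 and 100. So both kinds of weights differ. $\square$

By Theorem 5.2, the first example gives divergent V-cycles for the Hodge-Dirac operator and for the Hodge-Laplacians on $(n-2)$- and $(n-1)$-forms. The second gives divergent V-cycles for all three problems of Section 2.3.

**Remark 6.3.** The test in degree $k$ involves only the weights of $k$-simplices. A lumping can therefore be repaired by using the scaled identity in the failing degrees alone.

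## 7 Conclusion

On uniformly refined meshes, a locally periodic mass-lumping approximates an effective inner product that is the same on all levels. With symmetric transforming smoothers and enough smoothing steps, this suffices for the W-cycle. For the V-cycle with Richardson or Jacobi relaxation and generic damping, it suffices exactly when the cell correctors vanish, which is what the patch test checks.

Under red refinement, row-sum and barycentric lumping pass the test because of symmetries that cover all form degrees only up to dimension three. We do not know whether exceptional damping parameters actually occur for Richardson or Jacobi relaxation, or whether the same criterion governs the unsymmetrized Gauss-Seidel smoothers of [10].
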